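# Confidence intervals, bands and limit laws for least squares splines with a cross-validated number of knots

Claude

*Autonomous unpublished manuscript*

*AMS subject classification.* Primary 62G08; secondary 62G15, 62G20.

*Key words and phrases.* Nonparametric regression, cross-validation, spline projection kernel, inference after selection.

## Abstract

We study the univariate least squares spline of fixed order $r\ge2$ when the number of equally spaced or quantile knots is chosen from the same data by cross-validation, GCV or $C_p$. The design is regular, and the errors are i.i.d. with finite moments of all orders. We show that the selection can be ignored: the usual pointwise intervals and simultaneous bands for the mean of the fit keep their nominal levels asymptotically. This holds uniformly over Hölder balls of smoothness $s\in(1/2,r]$, for every set of candidates between $n^a$ and $n^{1/3}$ with $a>1/(2s+2)$. For the pointwise statement the exponent $1/(2s+2)$ cannot be lowered. Under smoothness $r+1/2$, a refit of order $r+1$ gives asymptotically exact intervals and bands for the regression function itself. For a fixed function whose $r$-th derivative is Lipschitz and not identically zero, no lower limit on the candidates is needed, and we find the pointwise limit law. It is a mixture of normal laws over the distance from a knot, and it depends on the arithmetic nature of the point.

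## 1. Introduction

Let the observations be

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with design points in $[0,1]$, and let $\hat g_k$ be the least squares spline of order $r$ with $k$ knot intervals. For cubic splines with uniform design and knots, Huang and Studden (1992) identified the equivalent kernel as the spline projection kernel $K$. The bias and variance of their kernel estimator at an interior point $x$ are, to first order,

$$-\frac{g^{(4)}(x)}{4!\,k^4}B_4(w)\qquad\text{and}\qquad\frac{\sigma^2k}{n}K(w,w). \tag{1.2}$$

Here $B_4$ is the Bernoulli polynomial and $w$ is the fractional part of $kx$. We call $w$ the *phase*. Normal limits and confidence regions for nonrandom $k$ were obtained by Zhou, Shen and Wolfe (1998), Huang (2003), and Cattaneo, Farrell and Feng (2020).

In practice $k$ is replaced by a cross-validated $\hat k$, which is asymptotically optimal for average squared error (Li, 1987). A cross-validated kernel bandwidth is also close to its optimum (Härdle, Hall and Marron, 1988), and there one may substitute the optimum, because the estimator depends smoothly on the bandwidth. Formula (1.2) shows that this step fails for splines. One additional knot moves the phase by $x$ and changes both expressions by their own order of magnitude. Knowing that $\hat k/k_0\to1$ for some nonrandom $k_0$ therefore does not determine the law of $\hat g_{\hat k}(x)$.

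Selection can invalidate standard intervals (Leeb and Pötscher, 2005), and existing methods guard against this by changing the procedure. Berk et al. (2013) and, for series estimators, Kang (2021) enlarge the critical value so that it works for all candidates at once. Chen, Christensen and Kankanala (2025) use a Lepski rule with its own band. Tian and Taylor (2018) add external noise before selecting. Maillard (2021) describes the cross-validation curve for nested trigonometric models, without treating inference. We know of no earlier result on the level of the unadjusted intervals, or on the pointwise law, when the number of knots is cross-validated.

This article settles both questions for the model (1.1), under the assumptions of section 2. The dependence on the phase, which causes the difficulty, also resolves it. Two different knot grids are out of phase on a fixed proportion of $[0,1]$, so the corresponding projections are far apart. As a result the best candidate wins by a margin of order at least $(k/\log n)^{1/2}$, where $k$ is the smallest candidate. The errors near any few locations are too weak to overturn this margin.

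Section 2 gives the assumptions and proves the separation of the projections. Section 3 contains the results on intervals and bands, and section 4 the limit law. Remarks follow in section 5. The longer proofs are in the appendices.

## 2. The spline projections

The order $r\ge2$ is fixed. We assume the following throughout.

(2.1) The $\varepsilon_i$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite moments of all orders. Their law does not depend on $n$ or $g$.

(2.2) The points $t_1\le\dots\le t_n$ are nonrandom. Their empirical distribution function $F_n$ satisfies $D_n=\sup|F_n-F|=O(n^{-1/2}\log n)$, where $F$ has a positive Lipschitz density $f$ on $[0,1]$.

(2.3) For each $k$, the knots $0=\xi_0<\dots<\xi_k=1$ satisfy $|\Psi(\xi_j)-j/k|\le CD_n$, where the distribution function $\Psi$ has a positive Lipschitz density $p$ on $[0,1]$.

Random designs are covered by conditioning. Condition (2.3) includes equally spaced knots, sample quantiles of the design, and the variable knots of Agarwal and Studden (1980).

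Let $S_k$ be the splines of order $r$ with these simple knots, and put $d_k=k+r-1$. The knot intervals are called *cells*. Continue $p$ as a constant on each side of $[0,1]$, and put $\xi_j=\Psi^{-1}(j/k)$ for $j<0$ and $j>k$. Let $N_j$ be the normalized B-spline with knots $\xi_j,\dots,\xi_{j+r}$, and let $\mathbf N=(N_{1-r},\dots,N_{k-1})'$.

We identify a function with its vector of values at the design points, and use the Euclidean norm and inner product. Write $H_k$ for the orthogonal projection onto $S_k$. Then

$$\hat g_k(x)=\langle W_k(x),Y\rangle,\qquad W_k(x)_i=\frac kn\mathbf N(x)'G_k^{-1}\mathbf N(t_i),\qquad G_k=k\int\mathbf N\mathbf N'\,dF_n .$$

Put $\tau_k(x)=\|W_k(x)\|$ and $b_k=g-E\hat g_k$.

The Hölder ball $\mathcal H(s,L)$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, the last one being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

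Fix $a'<1/2$. The following standard properties hold uniformly in $k\le n^{a'}$ for large $n$. Constants $c,C>0$ may change from line to line.

**Property 1.** Every cell has length of order $1/k$ and contains of order $n/k$ design points. This follows from $kD_n\to0$.

**Property 2.** The eigenvalues of $G_k$ lie in $[c,C]$, and $|(G_k^{-1})_{jl}|\le C\gamma^{|j-l|}$ for some $\gamma<1$.

Indeed, the $r$ B-splines that are nonzero on a cell are linearly independent there, uniformly by Property 1 and compactness. This bounds the eigenvalues when $F$ replaces $F_n$. Integration by parts gives

$$\Big|\int\phi\,d(F_n-F)\Big|\le CD_n\|\phi\|_{BV}, \tag{2.4}$$

where $\|\phi\|_{BV}$ is the supremum of $|\phi|$ plus its total variation. So the replacement changes the band matrix $G_k$ by $O(kD_n)$ in norm. The decay of the inverse is the theorem of Demko, Moss and Smith (1984) on well-conditioned band matrices.

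**Property 3.** Consequently $\tau_k(x)^2\asymp k/n$ and $|W_k(x)_i|\le C(k/n)\gamma^\nu$, where $\nu$ is the number of knots between $x$ and $t_i$.

**Property 4.** If $g\in\mathcal H(s,L)$ with $s\le r$, then $\sup_x|b_k(x)|\le Ck^{-s}$. This follows from $\sum_i|W_k(x)_i|\le C$ and Jackson's theorem for splines (Schumaker, 1981).

The next fact distinguishes these models from nested models whose dimension grows by one at each step.

**Proposition 2.1.** For $k<l\le n^{a'}$ and large $n$, $\operatorname{tr}\{H_l(I-H_k)\}\ge cl$.

*Proof.* For $0\le j<l$, the fractional parts of $jk/l$ run evenly through the multiples of $1/q$, where $q=l/\gcd(k,l)\ge2$. At least a third of them lie in $[1/4,3/4]$. For each such $j$, the point $j/l$ is at distance more than $1/(4l)$ from all multiples of $1/k$.

By (2.3), the knot $\xi_j$ of $S_l$ is then the centre of an interval of length $c/l$ containing no other knot of $S_l$ or $S_k$. On this interval the members of $S_k$ are polynomials. The B-spline $N_j$ of $S_l$ equals $(x-\xi_j)_+^{r-1}$ there, times a constant of order $l^{r-1}$. By scaling, its squared $L_2(F)$ distance from the polynomials of degree less than $r$ on the interval is at least $c/l$. By (2.4) the same holds for $F_n$. Hence $\|(I-H_k)N_j\|^2\ge cn/l$.

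Finally, $H_l-c(l/n)\sum_jN_jN_j'$ is nonnegative definite by Property 2. Multiply it by $I-H_k$ and take traces. □

## 3. Intervals and bands after cross-validation

Let $\hat\varepsilon=Y-H_kY$. The criterion is either

$$V(k)=\sum_{i=1}^n\frac{\hat\varepsilon_i^2}{(1-h_i)^2}\qquad\text{or}\qquad V(k)=\|\hat\varepsilon\|^2+2\sigma^2d_k. \tag{3.1}$$

The choice $h_i=(H_k)_{ii}$ gives leave-one-out cross-validation, and $h_i=d_k/n$ gives GCV. The second form is $C_p$. Let $\hat k$ be the smallest minimizer of $V$ over a set $\mathcal K_n$ of candidates, and let $\hat\sigma^2=\|Y-H_{\hat k}Y\|^2/(n-d_{\hat k})$.

Inference may use a fit of another order. Fix $r'\ge r$, and let $\tilde g_k$, $\tilde W_k$, $\tilde\tau_k$ be defined as in section 2 with order $r'$ and the same knots. Put

$$\bar g_k(x)=E\tilde g_k(x),\qquad T_k(x)=\frac{\tilde g_k(x)-\bar g_k(x)}{\hat\sigma\,\tilde\tau_k(x)} .$$

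For $0<\alpha<1$, let $c_k$ be the $1-\alpha$ quantile of $\sup_x|\langle\tilde W_k(x),\eta\rangle|/\tilde\tau_k(x)$, where $\eta$ is a standard normal vector. This is the critical value for a $k$ chosen in advance. It can be simulated from the design alone.

**Theorem 3.1.** Let $1/2<s\le r$ and $1/(2s+2)<a\le1/3$. Let $\mathcal K_n$ be any nonempty set of integers in $[n^a,n^{1/3}]$. The following limits hold uniformly in $g\in\mathcal H(s,L)$.

(i) Fix $m$ and $\epsilon>0$. Uniformly in points $x_1,\dots,x_m\in[0,1]$ at mutual distances at least $\epsilon$, and in real numbers $z_{kj}$,

$$\sum_{k\in\mathcal K_n}\Big|P\{\hat k=k,\ T_k(x_j)\le z_{kj}\text{ for all }j\}-P\{\hat k=k\}\prod_{j=1}^m\Phi(z_{kj})\Big|\to0 .$$

(ii) $P\{\sup_{0\le x\le1}|T_{\hat k}(x)|\le c_{\hat k}\}\to1-\alpha$.

Thus $T_{\hat k}(x)$ is asymptotically standard normal and independent of $\hat k$. The theorem needs no lower bound on the bias and no unique best candidate. Note that $n^{1/(2s+2)}$ is of smaller order than the usual optimal number of knots, $n^{1/(2s+1)}$.

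Raising the order by one, as in Cattaneo, Farrell and Feng (2020), lets us replace $\bar g_{\hat k}$ by $g$.

**Corollary 3.1.** Let $r'=r+1$, $1/(2r+2)<a\le1/3$, and $\mathcal K_n\subset[n^a,n^{1/3}]$. Uniformly in $g\in\mathcal H(r+\frac12,L)$, the interval

$$\tilde g_{\hat k}(x)\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma\tilde\tau_{\hat k}(x)$$

covers $g(x)$ with probability tending to $1-\alpha$, uniformly in $x$. The band $\tilde g_{\hat k}\pm c_{\hat k}\hat\sigma\tilde\tau_{\hat k}$ covers $g$ on all of $[0,1]$ with probability tending to $1-\alpha$.

The lower limit on the candidates is needed for uniformity.

**Proposition 3.1.** Let the errors be normal, $r'=r$, $1/2<s\le r$ and $0<a<1/(2s+2)$. Fix $x\in(0,1)$. There are two-element sets $\mathcal K_n\subset[n^a,n^{1/3}]$ and functions $g_n\in\mathcal H(s,L)$ for which $T_{\hat k}(x)$ does not converge to the standard normal law.

The proofs are in Appendix A.

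## 4. Asymptotics

In this section $g$ is fixed, and $g^{(r)}$ is Lipschitz and not identically zero. The candidates are all integers $1\le k\le n^{a'}$, where $1/(2r+1)<a'<1/2$. Put

$$A=\frac1{(r!)^2}\int_0^1B_r(w)^2dw\int_0^1\frac{(g^{(r)})^2f}{p^{2r}}\,dx,\qquad k_0=\Big(\frac{2rAn}{\sigma^2}\Big)^{1/(2r+1)} .$$

Let $K$ be the kernel of the $L_2(\mathbb R)$ projection onto splines of order $r$ with integer knots.

**Theorem 4.1.** The conclusions of Theorem 3.1 and Corollary 3.1 hold for this $g$. Moreover $\hat k/k_0\to1$ in probability, and

$$\sum_k|P\{\hat k=k+1\}-P\{\hat k=k\}|\to0. \tag{4.1}$$

Relation (4.1) implies that cross-validation randomizes the phase.

**Theorem 4.2.** Let $x_1,\dots,x_m$ be distinct points of $(0,1)$. Let $(w_1,\dots,w_m)\in[0,1)^m$ follow Haar measure on the closed subgroup of the torus generated by $(\Psi(x_1),\dots,\Psi(x_m))$. Let $Z_1,\dots,Z_m$ be independent standard normal variables, independent of the $w_j$. Put

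$$\mu(x)=\frac{g^{(r)}(x)}{r!}\Big\{\frac{f(x)}{2rA\,p(x)^{2r+1}}\Big\}^{1/2}.$$

Then, jointly in $j$ and in distribution,

$$\Big(\frac n{k_0}\Big)^{1/2}\{\hat g_{\hat k}(x_j)-g(x_j)\}\to\sigma\Big\{\frac{p(x_j)}{f(x_j)}\Big\}^{1/2}\big\{K(w_j,w_j)^{1/2}Z_j-\mu(x_j)B_r(w_j)\big\},$$

$$\frac{\hat g_{\hat k}(x_j)-g(x_j)}{\hat\sigma\,\tau_{\hat k}(x_j)}\to Z_j-\mu(x_j)\frac{B_r(w_j)}{K(w_j,w_j)^{1/2}} . \tag{4.2}$$

If $\Psi(x)$ is irrational, the limiting phase is uniform and the first limit has mean zero. If also $g^{(r)}(x)\ne0$, the limit in (4.2) is not normal, by Cramér's decomposition theorem. If $\Psi(x)$ is rational with reduced denominator $q$, the phase is uniform on the multiples of $1/q$, and $EB_r(w)=q^{-r}B_r(0)$.

The proofs are in Appendix B.

## 5. Some remarks

**1. Comparison with nonrandom $k$.** Suppose $\Psi(x)$ is irrational and $g^{(r)}(x)\ne0$. With $k=\lfloor k_0\rfloor$ the standardized estimator has no limit law, because the phases are dense in $[0,1]$. Cross-validation creates a limit. It can also make distant estimates dependent. With equally spaced knots, for example, the phases at $x$ and $1-x$ are $w$ and $1-w$ modulo one.

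**2. Optimal knots.** Suppose $g^{(r)}$ has no zero and $p^{2r+1}\propto f\,(g^{(r)})^2$, which is the optimal choice of Agarwal and Studden (1980). Then $\mu(x)^{-2}=2r\int_0^1B_r^2$. At all points where $\Psi(x)$ is irrational, the uncorrected interval therefore has the same limiting coverage of $g(x)$. This coverage depends only on $r$ and $\alpha$.

**3. Origin of the margin argument.** Lemma A.2 applies Stein's identity to exponential weights. That device appears in Leung and Barron (2006), and its left side is related to the excess optimism of Tibshirani and Rosset (2019). Anti-concentration for differences of Gaussian maxima is studied by Belloni, Fang and Shen (2024). Our version uses only the quadratic part of the criterion, standardized candidate by candidate. This is why it tolerates a large bias and reaches the exponent $1/(2s+2)$.

**4. Scope.** Heteroscedastic errors, several covariates and free knots are not treated. Proposition 3.1 concerns part (i) of Theorem 3.1 and a specially chosen pair of candidates. We do not claim that the exponent is sharp for bands, and we leave open the case $a=1/(2s+2)$.

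## Appendix A.

In both appendices we take $\sigma=1$. An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. We write $X\prec y$ if $\{|X|>n^\epsilon y\}$ is negligible for every $\epsilon>0$. All bounds are uniform in $g\in\mathcal H(s,L)$ and in the indices, so polynomially many negligible events may be combined.

Whittle's (1960) moment inequalities give, for nonrandom $v$ and $M$,

$$\langle v,\varepsilon\rangle\prec\|v\|,\qquad\varepsilon'M\varepsilon-\operatorname{tr}M\prec\|M\|_{HS}. \tag{A.1}$$

Define

$$R(k)=\|b_k\|^2+d_k,\qquad Q_k(\varepsilon)=\|H_k\varepsilon\|^2-d_k,\qquad U_k(\varepsilon)=R(k)+2\langle b_k,\varepsilon\rangle-Q_k(\varepsilon).$$

**Lemma A.1.** For $k\le n^{a'}$ and $s>1/2$,

$$V(k)-\|\varepsilon\|^2-U_k(\varepsilon)\prec1,\qquad\frac{\|\hat\varepsilon\|^2}{n-d_k}-1\prec k^{-1/2}.$$

*Proof.* Write $\hat\varepsilon=\varepsilon+u$ with $u=b_k-H_k\varepsilon$. Then $\|u\|^2\prec nk^{-2s}+k\le2n/k$, which gives the second claim.

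Expanding the square shows that $C_p$ equals $\|\varepsilon\|^2+U_k(\varepsilon)$ exactly. For the other criteria, $0\le h_i\le Ck/n$ and $\sum h_i=d_k$. So $V(k)$ differs from $\|\hat\varepsilon\|^2+2\sum h_i\hat\varepsilon_i^2$ by a term that is $\prec k^2/n$. Also

$$\sum h_i\hat\varepsilon_i^2-d_k=\sum h_i(\varepsilon_i^2-1)+2\sum h_i\varepsilon_ib_k(t_i)-2\varepsilon'\operatorname{diag}(h)H_k\varepsilon+\sum h_iu_i^2 .$$

By (A.1), the four terms are $\prec kn^{-1/2}$, $(k/n)^{1/2}$, $k^2/n$ and $1$, respectively. □

Now assume the hypotheses of Theorem 3.1, and put

$$k_1=\min\mathcal K_n,\qquad\theta=a(s+1)-\tfrac12>0,\qquad\omega=\min(\theta/4,\,a/8),\qquad\delta=k_1^{1/2}n^{-\omega}.$$

Then $\delta\ge n^{3\omega}$. By Property 4,

$$\sup_x|b_k(x)|\le Ck_1n^{-1/2-\theta},\qquad k\in\mathcal K_n. \tag{A.2}$$

Let $\eta$ be a standard normal vector. Write $U_k=U_k(\eta)$, and let $k^*$ minimize $U_k$ over $\mathcal K_n$. Define the event that $k$ wins by more than $t$:

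$$\mathcal A_k(t)=\{U_l-U_k>t\text{ for all }l\in\mathcal K_n,\ l\ne k\}.$$

**Lemma A.2.** For $1/n\le\beta\le1$, let $\pi_k=e^{-\beta U_k}/\sum_le^{-\beta U_l}$. Then

$$E\Big(1-\sum_k\pi_k^2\Big)\le\frac C\beta\Big(\frac{\log n}{k_1}\Big)^{1/2}. \tag{A.3}$$

In particular, $\sum_kP\{\mathcal A_k(8\delta)\}\to1$.

*Proof.* We have $Q_k=\langle\eta,H_k\eta\rangle-\operatorname{div}(H_k\eta)$. Gaussian integration by parts therefore gives

$$E(\pi_kQ_k)=E\langle H_k\eta,\nabla\pi_k\rangle,\qquad\nabla\pi_k=2\beta\pi_k\sum_l\pi_l\{(H_k-H_l)\eta+b_l-b_k\}.$$

Divide by $d_k^{1/2}$, sum over $k$, and use $H_kb_k=0$. The result is

$$E\sum_k\pi_k\frac{Q_k}{d_k^{1/2}}=\beta\,E\sum_{k\ne l}\pi_k\pi_l(\gamma_{kl}+\gamma_{lk}),\qquad\gamma_{kl}=\frac{\langle H_k\eta,(I-H_l)\eta+b_l\rangle}{d_k^{1/2}} . \tag{A.4}$$

The left side is at most $E\max_kQ_k/d_k^{1/2}\le C(\log n)^{1/2}$, by the chi-square tail bound.

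On the right, $E\gamma_{kl}=d_k^{-1/2}\operatorname{tr}\{H_k(I-H_l)\}\ge0$. When $k>l$, this mean is at least $ck_1^{1/2}$ by Proposition 2.1. By (A.1) and (A.2),

$$\gamma_{kl}-E\gamma_{kl}\prec1+k_1^{1/2}n^{-\theta}.$$

Hence, outside a negligible event, $\gamma_{kl}+\gamma_{lk}\ge ck_1^{1/2}$ for all $k\ne l$. The negligible event contributes $O(n^{-D})$ to (A.4), by the Cauchy–Schwarz inequality. This proves (A.3).

If no event $\mathcal A_k(1/\beta)$ occurs, then $1-\sum\pi_k^2\ge1-\max\pi_k\ge1/(1+e)$. Take $\beta=1/(8\delta)$ to get the last claim. □

The next lemma decouples the selection from local events. Its additive errors are negligible, so it is useful even for very rare events.

**Lemma A.3.** Let $\Pi$ be the orthogonal projection onto a nonrandom subspace of dimension at most $Cn^\omega$, whose vectors are supported on a common set of at most $Cn^{1+\omega}/k_1$ coordinates. For any event $\mathcal E$ determined by $\Pi\eta$, and any $D$,

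$$P\{\mathcal A_k(8\delta)\}P(\mathcal E)-O(n^{-D})\le P\{\mathcal A_k(4\delta)\cap\mathcal E\}\le P\{\mathcal A_k(0)\}P(\mathcal E)+O(n^{-D}).$$

*Proof.* For each candidate $l$,

$$U_l(\eta)-U_l(\eta-\Pi\eta)=2\langle\Pi b_l,\eta\rangle-\eta'(\Pi H_l+H_l\Pi-\Pi H_l\Pi)\eta .$$

By (A.2) and the support condition, $\|\Pi b_l\|\le Ck_1^{1/2}n^{\omega/2-\theta}$. The matrix in the second term has trace and Hilbert–Schmidt norm $O(n^\omega)$. So the difference is $\prec\delta n^{-2\omega}$. Outside a negligible event, it is at most $\delta$ in absolute value for all $l$.

Define $\mathcal A_k^\Pi(t)$ as $\mathcal A_k(t)$ with $\eta-\Pi\eta$ in place of $\eta$. Outside the same event,

$$\mathcal A_k(8\delta)\subset\mathcal A_k^\Pi(6\delta)\subset\mathcal A_k(4\delta)\subset\mathcal A_k^\Pi(2\delta)\subset\mathcal A_k(0).$$

The events $\mathcal A_k^\Pi(t)$ are independent of $\mathcal E$, and both inequalities follow. □

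Put $\ell=\lceil\log^2n\rceil$. Let $v_k(x)$ be the vector $\tilde W_k(x)/\tilde\tau_k(x)$, with the coordinates more than $\ell$ cells from the cell of $x$ set to zero. By Property 3, this truncation changes the vector by $O(n^{-D})$ for every $D$. As $x$ ranges over one cell, $v_k(x)$ stays in the unit ball of a subspace of dimension at most $r'$.

**Lemma A.4.** The vector $\eta$ can be constructed on the same probability space as $\varepsilon$ so that $P(\hat k\ne k^*)\to0$ and, for some $c>0$,

$$P\Big\{\max_{k\in\mathcal K_n}\sup_x|T_k(x)-\langle v_k(x),\eta\rangle|>n^{-c}\Big\}\to0. \tag{A.5}$$

*Proof.* If the errors have a finite moment of order $q>3$, their partial sums can be coupled with standard normal partial sums with error $o(n^{1/q})$ almost surely (Komlós, Major and Tusnády, 1976). Take $q>1/\omega$. By summation by parts, with probability tending to one,

$$|\langle\phi,\varepsilon-\eta\rangle|\le n^\omega\|\phi\|_{BV}\quad\text{for all }\phi. \tag{A.6}$$

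Let $z(\varepsilon)=(k/n)^{1/2}\sum_i\mathbf N(t_i)\varepsilon_i$. By (A.6), each coordinate of $z(\varepsilon)-z(\eta)$ is at most $C(k/n)^{1/2}n^\omega$ in absolute value. Now $\|H_k\varepsilon\|^2=z'G_k^{-1}z$, $\|z\|\prec k^{1/2}$ and $k^{3/2}\le n^{1/2}$. Hence

$$\max_k|Q_k(\varepsilon)-Q_k(\eta)|=o_P(n^{2\omega}).$$

The function $b_k-b_{k_1}$ is a piecewise polynomial with at most $2k$ pieces. By (A.2), its $BV$ norm is at most $Ckk_1n^{-1/2-\theta}\le Ck_1^{1/2}n^{-\theta}$. With (A.6) and Lemma A.1, this shows that

$$V(k)=\|\varepsilon\|^2+2\langle b_{k_1},\varepsilon-\eta\rangle+U_k(\eta)+o_P(\delta)$$

uniformly in $k$. The first two terms do not depend on $k$. Lemma A.2 now gives $P(\hat k\ne k^*)\to0$.

Apply the coordinate bound for $z$ with order $r'$, together with Property 2. Replacing $\varepsilon$ by $\eta$ then changes $\langle\tilde W_k(x),\varepsilon\rangle/\tilde\tau_k(x)$ by $O_P(n^{\omega-1/3})$, uniformly in $k$ and $x$. Finally, $\hat\sigma-1\prec k_1^{-1/2}$ and $\max_k\sup_x|\langle v_k(x),\eta\rangle|\prec1$. This proves (A.5). □

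**Proof of Theorem 3.1(i).** For large $n$, the vectors $v_k(x_1),\dots,v_k(x_m)$ have disjoint supports. Their span satisfies the hypotheses of Lemma A.3. Apply that lemma to

$$\mathcal E_k=\{\langle v_k(x_j),\eta\rangle\le z_{kj}\text{ for all }j\},\qquad P(\mathcal E_k)=\prod_j\Phi(z_{kj})+o(1),$$

and sum over $k$. Since $\sum_kP\{\mathcal A_k(8\delta)\}\to1$, we obtain the assertion for $k^*$ and $\langle v_k(x_j),\eta\rangle$. Using it at the levels $z_{kj}\pm n^{-c}$, together with Lemma A.4, gives the assertion for $\hat k$ and $T_k(x_j)$. □

**Proof of Theorem 3.1(ii).** We argue along an arbitrary sequence of functions in the ball.

Let $X$ be the supremum of the absolute value of a separable centred Gaussian process with unit variances. If $X$ is finite, then

$$\sup_tP(|X-t|\le\epsilon)\le4\epsilon(1+EX)$$

(Chernozhukov, Chetverikov and Kato, 2014, Corollary 2.1). For the supremum defining $c_k$ we have $EX\le C(\log n)^{1/2}$, since on each cell it is bounded by a $\chi_{r'}$ variable.

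Put $X_k=\sup_x|\langle v_k(x),\eta\rangle|$. Let $y_k=c_k+n^{-c}$ for all $k$, or $y_k=c_k-n^{-c}$ for all $k$. The inequality above gives

$$P(X_k\le y_k)\to1-\alpha\quad\text{uniformly in }k\in\mathcal K_n. \tag{A.7}$$

By Lemma A.4, it suffices to prove that $P(X_{k^*}\le y_{k^*})\to1-\alpha$.

Say that a cell *exceeds* if $|\langle v_k(x),\eta\rangle|>y_k$ somewhere on it. One point from every $(2\ell+1)$-th cell yields at least $k/(4\ell)$ independent normal variables with variances $1-O(n^{-D})$. So (A.7) forces $1-\Phi(y_k)\le C\ell/k$. Comparing the normal and chi-square tails gives

$$P(\text{a given cell exceeds})\le P(\chi^2_{r'}>y_k^2)\le(\log n)^C/k. \tag{A.8}$$

Group the cells into blocks of $\lfloor n^\omega\rfloor$ consecutive cells, separated by runs of $2\ell$ cells. Call the separating and leftover cells *spacers*. There are $O(k\ell n^{-\omega})$ spacers.

By (A.8), the probability that some spacer exceeds tends to zero, uniformly in $k$. The same is true at the random index $k^*$. To see this, apply the upper bound of Lemma A.3 to each spacer, sum over spacers and over $k$, and use Lemma A.2.

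Let $\mathcal E_{kj}$ be the event that some cell of the $j$-th block exceeds, and let $p_{kj}$ be its probability. For fixed $k$ these events are independent, because they involve disjoint coordinates of $\eta$. By (A.7) and (A.8), uniformly in $k$,

$$\max_jp_{kj}\to0,\qquad\sum_jp_{kj}\to\lambda=-\log(1-\alpha).$$

Hence, for each fixed $m$, the $m$-th elementary symmetric function of the $p_{kj}$ tends to $\lambda^m/m!$, uniformly in $k$.

Put $J=\sum_k1_{\mathcal A_k(4\delta)}\sum_j1_{\mathcal E_{kj}}$. The events $\mathcal A_k(4\delta)$ are disjoint, so for $m\ge1$,

$$E\binom Jm=\sum_k\ \sum_{j_1<\dots<j_m}P\{\mathcal A_k(4\delta)\cap\mathcal E_{kj_1}\cap\dots\cap\mathcal E_{kj_m}\}.$$

The vectors $v_k(x)$ from any $m$ blocks span a subspace satisfying the hypotheses of Lemma A.3, and the sum has polynomially many terms. Lemmas A.2 and A.3 therefore give $E\binom Jm\to\lambda^m/m!$.

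Thus $J$ is asymptotically Poisson, and $P(J=0)\to e^{-\lambda}=1-\alpha$. The events $\{J=0\}$ and $\{X_{k^*}\le y_{k^*}\}$ differ by an event whose probability tends to zero. □

**Proof of Corollary 3.1.** Take $s=r$. By Properties 3 and 4 for order $r+1$,

$$\sup_x|\bar g_k(x)-g(x)|/\tilde\tau_k(x)\le Cn^{1/2}k^{-r-1}\le Cn^{-\theta}.$$

So (A.5) remains true when $g$ replaces $\bar g_k$ in the definition of $T_k$. The two preceding proofs then apply unchanged. □

**Proof of Proposition 3.1.** Choose $a<a_1<1/(2s+2)$. Let $k=\lceil n^a\rceil$, $l=\lceil n^{a_1}\rceil$ and $\mathcal K_n=\{k,l\}$. Write $u_k=W_k(x)/\tau_k(x)$ and $u_l=W_l(x)/\tau_l(x)$.

The function $t\mapsto(l/n)\mathbf N(x)'G_l^{-1}\mathbf N(t)$ equals $\tau_l(x)^2\asymp l/n$ at $t=x$, and it has Lipschitz constant $Cl^2/n$. So it is at least $cl/n$ for $|t-x|\le\epsilon/l$, if $\epsilon$ is small and fixed.

Let $\phi(t)=\psi(l(t-x)/\epsilon)$, where $\psi\ge0$ is a smooth nonzero function supported in $[-1,1]$. Then

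$$\|\phi\|^2\asymp n/l,\qquad\|H_l\phi\|\ge\langle u_l,\phi\rangle\ge c\|\phi\| .$$

By Property 3, both $\|H_k\phi\|$ and $|\langle u_k,H_l\phi\rangle|$ are $O((k/l)^{1/2}\|\phi\|)$.

Let $g_n$ be the positive multiple of $\phi$ for which $R(k)=R(l)$, that is, $\|H_lg_n\|^2-\|H_kg_n\|^2=l-k$. Its Hölder norm is $O(l^{s+1}n^{-1/2})=o(1)$, so $g_n\in\mathcal H(s,L)$ for large $n$. By Lemma A.1,

$$\frac{V(k)-V(l)}{l^{1/2}}=2\frac{\langle H_lg_n,\varepsilon\rangle}{\|H_lg_n\|}+\frac{Q_l(\varepsilon)}{l^{1/2}}+o_P(1).$$

The second term is asymptotically $N(0,2)$. It is asymptotically independent of any three linear forms, because removing three directions from $\varepsilon$ changes $Q_l$ by $O_P(1)$.

Along a subsequence, the displayed quantity, $T_l(x)$ and $T_k(x)$ therefore converge to a centred normal vector $(Z,Z',Z'')$. Here $\operatorname{cov}(Z,Z')>0$ and $\operatorname{cov}(Z,Z'')=0$. So $T_{\hat k}(x)$ converges to $Z'1_{Z>0}+Z''1_{Z<0}$, which has positive mean. □

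## Appendix B.

We work under the assumptions of section 4. For $k\le2k_0$ we have $D_n=O(k^{-2})$, because $k_0=O(n^{1/5})$. Put $\Delta_j=1/\{kp(\xi_j)\}$. For $x$ within $O(1/k)$ of $\xi_j$ and bounded $i$, (2.3) gives

$$\frac{\xi_{j+i}-\xi_j}{\Delta_j}=i+O(k^{-1}),\qquad\frac{x-\xi_j}{\Delta_j}=k\Psi(x)-j+O(k^{-1}). \tag{B.1}$$

A B-spline of order $r\ge2$ is a Lipschitz function of its argument and its knots, as long as the knots are separated. So, with $N^\circ$ the B-spline on the knots $0,\dots,r$,

$$N_j(x)=N^\circ(k\Psi(x)-j)+O(k^{-1}). \tag{B.2}$$

Let $\bar B_r$ be the periodic extension of $B_r$ from $[0,1]$, and put

$$e_k(x)=\frac{g^{(r)}(x)}{r!\,\{kp(x)\}^r}\,\bar B_r(k\Psi(x)).$$

The leading terms in the next lemma are known from Barrow and Smith (1978), Agarwal and Studden (1980), Huang and Studden (1992), and Zhou, Shen and Wolfe (1998). We give a proof because we need the remainders.

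**Lemma B.1.** For $k\le2k_0$,

$$\|b_k-e_k\|^2=O(nk^{-2r-1}),\qquad\|b_k\|^2=nAk^{-2r}+O(nk^{-2r-1}).$$

For fixed $x\in(0,1)$, uniformly in $k_0/2\le k\le2k_0$ and with $w$ the fractional part of $k\Psi(x)$,

$$b_k(x)=e_k(x)+O(k^{-r-1}),\qquad\tau_k(x)^2=\frac{kp(x)}{nf(x)}\{K(w,w)+o(1)\}.$$

*Proof.* Extend $g$ beyond $[0,1]$ by its Taylor polynomials of degree $r$. Let $\mathcal Ig=\sum_j\lambda_j(g)N_j$ be the quasi-interpolant of de Boor and Fix (1973), in which $\lambda_j(g)$ is the $j$-th B-spline coefficient of the Taylor polynomial of degree $r-1$ at $\xi_j$.

The operator $\mathcal I$ reproduces polynomials of degree less than $r$. By Marsden's identity, $\lambda_j(g)=\sum_{m<r}\mu_{jm}g^{(m)}(\xi_j)$, where $\mu_{jm}$ is a homogeneous polynomial of degree $m$ in the differences $\xi_{j+i}-\xi_j$.

For integer knots, the function $(I-\mathcal I)w^r$ has period one. It differs from $\bar B_r$ by a spline of order $r$ with period one, and hence by a constant $c_r$. Taylor expansion on each cell, with (B.1) and (B.2), now gives

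$$g(x)-\mathcal Ig(x)=\frac{g^{(r)}(x)}{r!\,\{kp(x)\}^r}\{\bar B_r(k\Psi(x))+c_r\}+O(k^{-r-1}).$$

Put $s_k=\mathcal Ig+(c_r/r!)\sum_jg^{(r)}(\xi_j)\Delta_j^rN_j$. Then $s_k\in S_k$, and $g-s_k=e_k+O(k^{-r-1})$ uniformly.

Next, $\int N^\circ\bar B_r=\int_0^1B_r=0$. By (B.2) and (2.4), the quantity $k\int N_j(g-s_k)\,dF_n$ is $O(k^{-r-1})$ for $0\le j\le k-r$. It is $O(k^{-r})$ for the remaining $2r-2$ indices. By Property 2,

$$\|H_k(g-s_k)\|^2=O(nk^{-2r-1}),$$

and the fitted spline $H_k(g-s_k)$ is $O(k^{-r-1})$ at any fixed interior point.

Since $b_k=(I-H_k)(g-s_k)$, both comparisons of $b_k$ with $e_k$ follow. The formula for $\|b_k\|^2$ follows from Pythagoras' theorem and (2.4), because $\int e_k^2\,dF=Ak^{-2r}+O(k^{-2r-1})$.

Finally, $\tau_k(x)^2=(k/n)\mathbf N(x)'G_k^{-1}\mathbf N(x)$. By (B.2) and (2.4), the entries of $G_k$ with indices near $k\Psi(x)$ converge to $f(x)/p(x)$ times the entries of the Gram matrix for integer knots. Approximate $1/t$ uniformly on $[c,C]$ by polynomials. Since the matrices are banded, the corresponding entries of the inverses converge as well. □

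Let $\mathcal W=\{k:|k-k_0|\le k_0^{4/5}\}$. The next lemma shows that the covariances of the criterion are nearly stationary in $k$.

**Lemma B.2.** There are a constant $\kappa$ and a function $\rho$ on the integers such that, uniformly in $k,l\in\mathcal W\cup(\mathcal W+1)$,

$$\operatorname{tr}(H_kH_l)=k_0\{\kappa+(1-\kappa)1_{k=l}\}+O(k_0^{4/5}),\qquad\langle b_k,b_l\rangle=k_0\,\rho(k-l)+O(k_0^{9/10}).$$

*Proof.* The first claim is clear for $k=l$, so let $k\ne l$.

Express the trace through the Gram and cross-Gram matrices of the scaled B-splines $k^{1/2}N_j$ and $l^{1/2}N_j$. These matrices have boundedly many nonzero entries in each row and column. By (2.4), replacing $F_n$ by $F$ changes them by $O(1/k_0)$ in norm, and changes the trace by $O(1)$.

The map $\phi\mapsto(\phi\sqrt{f/p})\circ\Psi^{-1}$ is unitary from $L_2(F)$ to $L_2[0,1]$. By (B.2), for $0\le j\le k-r$ it sends $\{kp(\xi_j)/f(\xi_j)\}^{1/2}N_j$ to $k^{1/2}N^\circ(ku-j)$, up to an error of norm $O(1/k)$. Both systems have uniformly well-conditioned Gram matrices. So the projections onto their spans differ by $O(k^{-1/2})$ in Hilbert–Schmidt norm.

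Let $P_k$ be the projection onto periodic splines with knots $j/k$. Adding the boundary functions changes each of the two projections by one of bounded rank. Thus the transported projection differs from $P_k$ by $O(1)$ in Hilbert–Schmidt norm, and

$$\operatorname{tr}(H_kH_l)=\operatorname{tr}(P_kP_l)+O(k_0^{1/2}).$$

A function $\phi$ is a periodic spline exactly when $\nu^r\hat\phi(\nu)$ has period $k$ in $\nu$. So, in the Fourier basis, $P_k$ has entries

$$1_{\nu\equiv\nu'\ (\mathrm{mod}\ k)}\,\lambda(\nu/k)\lambda(\nu'/k),\qquad\lambda(y)=y^{-r}\Big\{\sum_{m\in\mathbb Z}(y+m)^{-2r}\Big\}^{-1/2}.$$

Here $\lambda(0)=1$, and $\lambda$ vanishes at the other integers. The function $\lambda^2$ is smooth, and both it and its derivative are $O((1+|y|)^{-2r})$.

The terms with $\nu=\nu'$ therefore contribute $k_0\kappa+O(k_0^{4/5})$ to the trace, where $\kappa=\int\lambda^4$. In the other terms, $\nu-\nu'$ is a nonzero multiple of $q=\operatorname{lcm}(k,l)\ge kl/|k-l|\ge ck_0^{6/5}$. Their total is at most

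$$Ck_0\sum_{m\ne0}(|m|q/k_0)^{-2r}=O(k_0^{1/5}).$$

This proves the first claim.

For the second, Lemma B.1 and (2.4) give

$$\langle b_k,b_l\rangle=\frac n{(kl)^r}\int_0^1\chi(u)\frac{\bar B_r(ku)\bar B_r(lu)}{(r!)^2}\,du+O(k_0^{1/2}).$$

Here $\chi=\{(g^{(r)})^2fp^{-2r-1}\}\circ\Psi^{-1}$ is Lipschitz. Insert the series

$$\bar B_r(u)/r!=-\sum_{m\ne0}(2\pi im)^{-r}e^{2\pi imu}.$$

Indices above $k_0^{1/10}$ in absolute value contribute $O(k_0^{-1/10})$ to the integral. For smaller indices $m\ne m'$ we have $|mk-m'l|\ge k_0/2$, so these terms contribute $O(1/k_0)$. The integral is therefore

$$\sum_{m\ne0}(2\pi m)^{-2r}\int_0^1\chi(u)\cos\{2\pi m(k-l)u\}\,du+O(k_0^{-1/10}).$$

The sum is a bounded function of $k-l$ alone. Since $n(kl)^{-r}=k_0/(2rA)+O(k_0^{4/5})$, the claim follows. □

**Proof of Theorem 4.1.** We first localize $\hat k$. Put $R_0(k)=nAk^{-2r}+k$. This function has its minimum at $k_0$, with $R_0(k_0)\le5k_0/4$. On $[k_0/2,2k_0]$ we have $R_0''\asymp1/k_0$, and $R=R_0+O(1)$ by Lemma B.1.

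Outside this interval, $R(k)\ge2k_0$ for large $n$. For $k>2k_0$ this is clear. For $k<k_0/2$ above a fixed constant, Lemma B.1 gives

$$R(k)\ge nAk^{-2r}/2\ge2^{2r}k_0/(4r)\ge2k_0 .$$

For bounded $k$ we have $R(k)\ge cn$, because $g$ fails to be a polynomial of degree less than $r$ on some fixed interval free of knots.

By (A.1) and Lemma A.1, $V(k)-\|\varepsilon\|^2-R(k)\prec R(k)^{1/2}$. Hence $R(\hat k)-\min R\prec k_0^{1/2}$, and so $\hat k-k_0\prec k_0^{3/4}$.

With probability tending to one, $\hat k$ thus minimizes $V$ both over $\mathcal W$ and over $\mathcal W+1$. Theorem 3.1 and Corollary 3.1 apply to these sets, with $s=r$ and $1/(2r+2)<a<1/(2r+1)$. This proves everything except (4.1).

For $k\in\mathcal W$, let $X_k=U_k(\eta)$ and $X'_k=U_{k+1}(\eta)$. By Lemma A.4, their minimizers are $\hat k$ and $\hat k-1$ with probability tending to one. Take $\beta=k_0^{-1/2+1/40}$ and any function $\phi$ on the integers with $|\phi|\le1$. Put

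$$\psi(y)=\sum_{k\in\mathcal W}\phi(k)e^{-\beta y_k}\Big/\sum_{k\in\mathcal W}e^{-\beta y_k}.$$

Since $1-\max\pi_k\le1-\sum\pi_k^2$, inequality (A.3) gives, uniformly in $\phi$,

$$E\psi(X)=E\phi(\hat k)+o(1),\qquad E\psi(X')=E\phi(\hat k-1)+o(1). \tag{B.3}$$

Differentiation shows that $\sum_k|\partial_k\psi|\le2\beta$ and $\sum_{k,l}|\partial_k\partial_l\psi|\le C\beta^2$.

We compare $X$ and $X'$ with one Gaussian vector, by the interpolation used for maxima of quadratic forms in Koike (2019). The covariance matrix of $X$ is

$$\Sigma_{kl}=4\langle b_k,b_l\rangle+2\operatorname{tr}(H_kH_l).$$

Let $Z\sim N(0,\Sigma)$ be independent of $\eta$. For smooth bounded $h$ with bounded derivatives, Gaussian integration by parts gives

$$E\{(X_k-EX_k)h(X)\}=\sum_lE\{\Gamma_{kl}\,\partial_lh(X)\},\qquad\Gamma_{kl}=\langle2b_k-H_k\eta,\ 2b_l-2H_l\eta\rangle .$$

Differentiate $E\psi(EX+t^{1/2}(X-EX)+(1-t)^{1/2}Z)$ with respect to $t$, and use this identity and its counterpart for $Z$. The derivative is $\frac12\sum_{k,l}E\{(\Gamma_{kl}-\Sigma_{kl})\partial_k\partial_l\psi\}$. Hence

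$$|E\psi(X)-E\psi(EX+Z)|\le C\beta^2E\max_{k,l}|\Gamma_{kl}-\Sigma_{kl}| .$$

We have $E\Gamma_{kl}=\Sigma_{kl}$. By Whittle's inequalities, each fixed moment norm of $\Gamma_{kl}-\Sigma_{kl}$ is $O(k_0^{1/2})$. So the expected maximum is $O(k_0^{9/10})$, and the bound is $O(k_0^{-1/20})$.

Now apply the same argument to $X'$, with the same $Z$. By Lemma B.2, the covariances of $X'$ differ from $\Sigma$ by $O(k_0^{9/10})$. So

$$|E\psi(X')-E\psi(EX'+Z)|=O(k_0^{-1/20}).$$

Finally, $\max_k|EX'_k-EX_k|=\max_k|R(k+1)-R(k)|=O(1)$, so the two Gaussian expectations differ by $O(\beta)$. By (B.3),

$$\sup_\phi|E\phi(\hat k)-E\phi(\hat k-1)|\to0,$$

which is (4.1). □

**Proof of Theorem 4.2.** Let $y=(\Psi(x_1),\dots,\Psi(x_m))$, regarded as a point of the torus. Any weak limit of the law of $\hat ky$ is supported on the closed subgroup generated by $y$. By (4.1), it is invariant under translation by $y$. It is therefore Haar measure on that subgroup.

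Take $r'=r$. By Theorem 3.1(i), which applies by Theorem 4.1, the variables $T_{\hat k}(x_j)$ converge jointly with $\hat ky$ to independent standard normal variables that are independent of the phases. Write

$$\hat g_{\hat k}(x_j)-g(x_j)=\hat\sigma\,\tau_{\hat k}(x_j)T_{\hat k}(x_j)-b_{\hat k}(x_j).$$

Insert the expansions of Lemma B.1, and use $\hat k/k_0\to1$, $\hat\sigma\to1$ and $nk_0^{-2r-1}=1/(2rA)$. The functions $\bar B_r(w)$ and $K(w,w)>0$ are continuous on the circle, so both limits follow from the continuous mapping theorem. □
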